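\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\cA}{\mathcal{A}}
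\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{\textbf{Persistence and Records for Tempered Linear Processes with the Harmonic Filter and Pareto-Type Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the linear process
\[
 X_n=\sum_{j=1}^\infty \frac{\e^{-\lambda_Nj}}{j}\,\varepsilon_{n-j}.
\]
The innovations are i.i.d., centered, in the domain of normal attraction of an $\alpha$-stable law with $1<\alpha<2$, and have right tail $c_+x^{-\alpha}(1+O(x^{-\delta}))$ with $c_+,\delta>0$. The partial sums are known to have a stable L\'evy limit. We show that this limit does not determine the probability that the first $N$ partial sums are positive. Without tempering, and for $\lambda_N=N^{-\gamma}$ with $\gamma>1/\alpha$, that probability is asymptotic to a positive multiple of
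\[
 N^{1/\alpha-1}(\log N)^{\kappa},
 \qquad\text{where}\quad
 \frac{\Gamma(\alpha+1)\Gamma(\kappa)}{\Gamma(\alpha+\kappa)}
 =\Bigl(\frac{\alpha}{\alpha-1}\Bigr)^{\alpha},\quad 0<\kappa<1.
\]
Time reversal produces a strictly larger power of the logarithm, which gives the asymptotics of the expected number of records. For $0\le\gamma\le1/\alpha$ we find the polynomial exponent: it moves linearly in $\gamma$ from the exponent of the L\'evy motion to $1-1/\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistence concerns the probability that a process stays on one side of its starting level for a long time. For a centered random walk attracted to a stable L\'evy motion $Z_\alpha$, the exponent can be read from the limit: the first $N$ positions are positive with probability $N^{-\rho+o(1)}$, where
\[
 \rho:=\Pp(Z_\alpha(1)<0).
\]
See \citet{Rogozin1971} and the survey of \citet{AurzadaSimon2015}. For dependent increments, the model result is the exponent $1-H$ found by \citet{Molchan1999} for fractional Brownian motion of index $H$.

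A linear process with filter $1/j$ lies between these two situations. Its memory is long, since the filter is not summable. Nevertheless, \citet{Xu2025} showed that its normalized partial sums converge in finite-dimensional distributions to $Z_\alpha$. \citet{Yu2026} added a vanishing exponential tempering $\lambda_N$, in the manner of \citet{SabzikarSurgailis2018}, and obtained $M_1$ convergence to the same limit whether $N\lambda_N$ tends to zero, to a positive constant, or to infinity. Both works allow a slowly varying factor in the filter. As observed in \cite{Yu2026}, a large innovation enters the sums as a long monotone staircase, which the $M_1$ topology identifies with one jump.

We ask whether these sums stay positive, and set records, as often as a random walk with the same limit. They do so polynomially more often. The staircase is responsible, and its shape determines a logarithmic correction whose exponent solves a transcendental equation.

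The closest earlier results are the general estimates of \citet{AGP2018}, which compare the persistence probability of a process with stationary increments to $N^{-1}$ times its expected maximum. For the filter $1/j$ they give the upper bound $O(N^{1/\alpha-1}\log N)$. Their lower bound loses a factor equal to the $(1-1/N)$-quantile of one increment. That factor is of order $N^{1/\alpha}$ here, so even the polynomial exponent is left open. \citet{LyuSivakoff2019} express the persistence probability integrated over the barrier through the expected maximum, but this does not give its value at a fixed barrier. Cascades of large jumps occur in a different persistence problem, for sample averages of i.i.d.\ variables, in \citet{BPZ2022}.

\begin{assumption}[Innovations]
\label{ass:innov}
The variables $\{\varepsilon_j:j\in\Z\}$ are i.i.d.\ with mean zero. For some $1<\alpha<2$, $c_+>0$, $c_-\ge0$ and $\delta>0$, as $x\to\infty$,
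\[
 \Pp(\varepsilon_0>x)=c_+x^{-\alpha}\bigl(1+O(x^{-\delta})\bigr),
 \qquad
 x^\alpha\Pp(\varepsilon_0<-x)\longrightarrow c_- .
\]
\end{assumption}

This covers centered Pareto laws, Student laws, and centered stable laws that are not totally skewed to the left, all with index in $(1,2)$. Let $Z_\alpha$ be the limit of $N^{-1/\alpha}\sum_{1\le j\le N\cdot}\varepsilon_j$, and put
\[
 \chi:=1-\frac1\alpha .
\]
Since $c_+>0$, the formula for the positivity parameter \citep{Zolotarev1986} gives $\chi<\rho\le1/\alpha$.

For $0\le\lambda\le1$, let $b_j=\e^{-\lambda j}/j$ for $j\ge1$ and $b_j=0$ for $j\le0$. Define
\[
 X_n=\sum_{j\ge1}b_j\varepsilon_{n-j},
 \qquad
 S_k^\pm=\sum_{h=0}^{k-1}X_{1\pm h},
 \qquad
 P_N^\pm(\lambda)=\Pp(S_k^\pm>0,\ 1\le k\le N).
\]
Thus $S^+$ is the usual partial-sum process and $S^-$ sums the same sequence backwards. Call $k\ge1$ a record time if $S_k^+>S_j^+$ for all $0\le j<k$. By stationarity, this has probability $P_k^-(\lambda)$. Let $\mathcal R_N(\lambda)$ be the number of record times up to $N$.

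\begin{assumption}[Tempering]
\label{ass:temp}
The numbers $\lambda_N$ lie in $[0,1]$ and, with $1/0=\infty$,
\[
 \frac{\log(N\wedge\lambda_N^{-1})}{\log N}\longrightarrow\gamma\in[0,1].
\]
\end{assumption}

The untempered process, and every sequence with $N\lambda_N=O(1)$, have $\gamma=1$.

Set $w_+(u)=1-u$, $w_-(u)=u$, and
\[
 g_\pm(v):=(\alpha-1)\,w_\pm(1/\alpha+\chi v)^{\alpha-1},\qquad 0\le v\le1 .
\]
Let $\kappa_\pm$ be the unique positive solution of
\begin{equation}
 \int_0^1g_\pm(v)\,v^{\kappa_\pm-1}\dd v=1 .
 \label{eq:kappa}
\end{equation}
For $\kappa_+$ this is a beta integral, and \eqref{eq:kappa} becomes the equation in the abstract. Because $g_+<g_-<\alpha-1$ on $(0,1)$,
\[
 0<\kappa_+<\kappa_-<\alpha-1 .
\]

\begin{theorem}[Sharp asymptotics]
\label{thm:sharp}
Let Assumptions~\ref{ass:innov} and~\ref{ass:temp} hold with $\gamma>1/\alpha$. There are constants $C_\pm\in(0,\infty)$, depending only on the law of $\varepsilon_0$, such that
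\begin{equation}
 P_N^\pm(\lambda_N)\sim C_\pm\,\Phi_\pm(\gamma)\,N^{-\chi}(\log N)^{\kappa_\pm},
 \label{eq:sharp}
\end{equation}
where
\[
 \Phi_\pm(\gamma):=\alpha\int_{1/\alpha}^{\gamma}
 w_\pm(u/\gamma)^{\alpha-1}
 \Bigl(\frac{\alpha u-1}{\alpha-1}\Bigr)^{\kappa_\pm-1}\dd u .
\]
Moreover,
\begin{equation}
 \E\mathcal R_N(\lambda_N)\sim\alpha\,C_-\Phi_-(\gamma)\,N^{1/\alpha}(\log N)^{\kappa_-}.
 \label{eq:records}
\end{equation}
\end{theorem}

A linear change of variables and \eqref{eq:kappa} show that
\[
 \Phi_\pm(1)=1,\qquad
 \Phi_+(\gamma)=\gamma^{1-\alpha}\Bigl(\frac{\alpha\gamma-1}{\alpha-1}\Bigr)^{\alpha-1+\kappa_+}.
\]
In the remaining range of $\gamma$ we determine the polynomial order.

\begin{theorem}[Crossover]
\label{thm:cross}
Let Assumptions~\ref{ass:innov} and~\ref{ass:temp} hold with $0\le\gamma\le1/\alpha$. Then
\[
 P_N^\pm(\lambda_N)=N^{-\rho+\alpha\gamma(\rho-\chi)+o(1)} .
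\]
\end{theorem}

Theorem~\ref{thm:sharp} is deduced from a result on survival for all time under a small drift. For $\mu>0$, put
\[
 q_\lambda^\pm(\mu):=\Pp(S_k^\pm+\mu k>0\text{ for all }k\ge1).
\]

\begin{theorem}[Small drift]
\label{thm:drift}
Under Assumption~\ref{ass:innov}, there are $C'_\pm\in(0,\infty)$ such that
\[
 q_0^\pm(\mu)\sim C'_\pm\,\mu\,\bigl(\log(1/\mu)\bigr)^{\kappa_\pm-1},
 \qquad\mu\downarrow0 .
\]
The constants in Theorem~\ref{thm:sharp} are $C_\pm=\frac12\E|Z_\alpha(1)|\,\chi^{\kappa_\pm-1}C'_\pm$.
\end{theorem}

\begin{remark}[Heuristic origin of $\kappa_\pm$]
Take $\lambda=0$. An innovation of size $x\asymp N^{1/\alpha}$ that arrived $m=N^u$ steps before time zero has delivered the fraction $u$ of its effect $x\log N$, and the fraction $1-u$ is still to come. On the time scale $N$ it therefore lifts $S^\pm$ by $w_\pm(u)x\log N$. On short time scales it acts as a drift $x/m$. This drift beats the fluctuations after about $N^v$ steps, where $u=1/\alpha+\chi v$. Survival up to time $N^v$ is the original problem again, and calls for another large innovation. The outcome is a renewal equation in $\log\log N$, whose characteristic equation is \eqref{eq:kappa}.
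\end{remark}

\begin{remark}[Location of the transition]
The weak, moderate and strong regimes of \cite{SabzikarSurgailis2018,Yu2026} compare $1/\lambda_N$ with the time horizon $N$. For the persistence exponent, the relevant comparison is with the size $N^{1/\alpha}$ of the largest innovation. The transition therefore lies strictly inside the strongly tempered regime.
\end{remark}

\begin{example}[Symmetric $3/2$-stable innovations]
Here $\rho=1/2$ and $\chi=1/3$, and numerically $\kappa_+\approx0.252$ and $\kappa_-\approx0.437$. The innovation walk stays positive with probability of order $N^{-1/2}$, and its expected number of records is of order $N^{1/2}$. For the untempered linear process these orders become $N^{-1/3}(\log N)^{\kappa_+}$ and $N^{2/3}(\log N)^{\kappa_-}$. With $\lambda_N=N^{-\gamma}$, the persistence exponent is $\max\{1/2-\gamma/4,\,1/3\}$.
\end{example}

To our knowledge, three features of these results are new. The persistence exponent differs from that of the L\'evy limit and, for $\gamma\ge1/\alpha$, does not depend on the skewness. The expected-maximum bound misses the true order by a power of $\log N$ that changes under time reversal. Finally, tempering, which leaves the first-order limit unchanged, produces every exponent between $\chi$ and $\rho$.

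Section~\ref{sec:prelim} contains block estimates, bounds for survival with a drift, and a quantitative comparison with the innovation walk. Section~\ref{sec:sharp} derives the renewal equation and proves Theorems~\ref{thm:drift} and~\ref{thm:sharp}. Section~\ref{sec:cross} proves Theorem~\ref{thm:cross}.

\section{Preliminaries and technical lemmas}
\label{sec:prelim}

Assumption~\ref{ass:innov} is in force from now on. We fix one of the two signs and drop it from $S,P,q,w,g,\kappa,\Phi$ and $C'$. We write $\theta=1-\kappa$ and $[x]_+=\max(x,0)$. Positive constants $c,C$ may change from line to line. They may depend on the innovation law and on parameters declared fixed, but not on $\lambda$ or $N$.

Put $\xi_j=\varepsilon_{1-j}$, and let $\xi$ be a further independent copy. Then
\[
 S_k=\sum_{j\in\Z}a_k(j)\xi_j,
 \qquad
 a_k(j):=\sum_{h=0}^{k-1}b_{j\pm h}.
\]
Also $A(x):=\sum_{j\le x}b_j=\log(x\wedge\lambda^{-1})+O(1)$ for $x\ge1$. Linear forms in the $\xi_j$ with nonnegative coefficients are associated \citep{EPW1967}. Hence any two events defined by lower bounds on such forms are positively correlated.

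\subsection{Dyadic blocks of innovations}

Let $J_0=\{-1,0,1\}$ and $J_l=\{j:2^{l-1}<|j|\le2^l\}$ for $l\ge1$. Let $\Xi_l$ be the maximum of $|\sum_{j\in I}\xi_j|$ over integer intervals $I\subset J_l$. Write $S_k^{(l)}=\sum_{j\in J_l}a_k(j)\xi_j$, and let $S_k^{\le i}$ and $S_k^{>i}$ be the sums of $S_k^{(l)}$ over $l\le i$ and $l>i$. Define
\[
 \beta_l=2^{-l}\exp(-\lambda2^{l-2}),\qquad
 \Sigma_i=\sum_{l\le i}\Xi_l,\qquad
 D_i=8\sum_{l>i}\beta_l\Xi_l,\qquad
 \mu_i=(i+1)2^{-i\chi}.
\]

\begin{lemma}[Block bounds]
\label{lem:blocks}
The following statements hold, also after any deterministic set of innovations is replaced by zeros.
\begin{enumerate}[label=(\roman*)]
\item $|S_k^{(l)}|\le2A(k)\Xi_l$ for all $k$, and $\sum_{l>i}|S_k^{(l)}|\le kD_i$ for $k\le2^{i-1}$.
\item $\Pp(\Sigma_i>x2^{i/\alpha})+\Pp(D_i>x2^{-i\chi})\le Cx^{-\alpha}$ for $x>0$.
\item $\E\max_{k\le n}|S_k|\le Cn^{1/\alpha}(1+A(n))$ and $\E\sup_{k\ge n}|S_k|/k\le Cn^{-\chi}\log(2n)$.
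\end{enumerate}
The first bound in (iii) holds for every filter that is nonincreasing on $j\ge1$ and satisfies $0\le b_j\le1/j$.
\end{lemma}

\begin{proof}
For a nonnegative nonincreasing filter, $b_{j+k}-b_j$ is nonnegative when $j\le0$ and nonpositive when $j\ge1$. So $a_k(\cdot)$ is unimodal, and each of its upper level sets meets $J_l$ in at most two intervals. Integration over the level gives
\begin{equation}
 |S_k^{(l)}|\le2\,\Xi_l\max_{j\in J_l}a_k(j).
 \label{eq:layer}
\end{equation}
The maximum is at most $A(k)$, and at most $4k\beta_l$ if $k\le2^{l-2}$. This proves (i).

Truncation at $x$ and Kolmogorov's inequality give the standard estimate
\begin{equation}
 \Pp\Bigl(\max_{k\le n}|\xi_1+\dots+\xi_k|>x\Bigr)\le Cnx^{-\alpha}.
 \label{eq:maxineq}
\end{equation}
Thus $\Pp(\Xi_l>x)\le C2^lx^{-\alpha}$. A union bound that allots the fraction $c(1+|l-i|)^{-2}$ of the threshold to block $l$ proves (ii).

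If $2^{i-2}<n\le2^{i-1}$, then $\max_{k\le n}|S_k|\le2A(n)\Sigma_i+nD_i$. This gives the first bound in (iii); for a general filter, take $\beta_l=2^{-l}$. The second bound follows by summing over dyadic ranges of $k$.
\end{proof}

\subsection{Survival with a drift}

For $\mu\ge0$, define
\[
 \cA_n(\mu)=\{S_k+\mu k>0,\ 1\le k\le n\},
 \qquad
 \cI_i(\mu)=\{S_k^{\le i}+\mu k>0,\ 1\le k\le2^{i-1}\}.
\]
The event $\cI_i(\mu)$ depends only on the $\xi_j$ with $|j|\le2^i$. The upper bound in \eqref{eq:apriori} below adapts the counting argument of \cite[Theorem~2 and Lemma~1]{AGP2018}.

\begin{lemma}[A priori bounds]
\label{lem:apriori}
For $\mu,\eta>0$ and $i\ge1$,
\begin{gather}
 1-C/\mu\le q_\lambda(\mu)\le C\mu,
 \label{eq:apriori}\\
 (1-C\mu_i/\eta)\,\Pp(\cI_i(\mu))\le q_\lambda(\mu+\eta).
 \label{eq:extend}
\end{gather}
In particular, $\Pp(\cI_i(\mu))\le2q_\lambda(\mu+C\mu_i)$.
\end{lemma}

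\begin{proof}
The lower bound in \eqref{eq:apriori} follows from Lemma~\ref{lem:blocks}(iii) with $n=1$. Next, the sequence $M_j=\inf_{k>j}\{S_k-S_j+\mu(k-j)\}$ is stationary. The number of $j\in[0,n)$ with $M_j>1$ is at most $\mu n+2\max_{k\le n}|S_k|$. Take expectations, divide by $n$, and let $n\to\infty$ to get $\Pp(M_0>1)\le\mu$. By association,
\[
 \Pp(M_0>1)\ge\Pp(S_1>1,\ M_1\ge0)\ge\Pp(S_1>1)\,q_\lambda(\mu).
\]
Finally $\Pp(S_1>1)\ge c$, because $b_1\ge\e^{-1}$, $\xi_1$ is unbounded above, and $S_1-b_1\xi_1$ is independent of $\xi_1$ and bounded in $L^1$.

For \eqref{eq:extend}, consider the event that $S_k^{>i}\ge-\eta k$ for $k\le2^{i-1}$ and $S_k\ge-\eta k$ for $k>2^{i-1}$. By Lemma~\ref{lem:blocks} its probability is at least $1-C\mu_i/\eta$. Its intersection with $\cI_i(\mu)$ lies in $\cA_\infty(\mu+\eta)$, and association applies.
\end{proof}

For $0\le\vartheta<1$, let
\[
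 \varphi(\mu)=\varphi_\vartheta(\mu):=(\mu\wedge1)\bigl(1+[\log(1/\mu)]_+\bigr)^{-\vartheta}.
\]
This function is nondecreasing, and
\begin{equation}
 \varphi(a\mu)\le a(1+\log a)\varphi(\mu),\qquad a\ge1 .
 \label{eq:doubling}
\end{equation}

\begin{lemma}[Conditioning on a block]
\label{lem:cond}
Let $\mu>0$, and suppose that $q_\lambda\le\Lambda\varphi$ on $[\mu,\infty)$, where $\Lambda\ge1$. Then
\begin{equation}
 \Pp\bigl(\cA_{2^i}(\mu)\mid\xi_j,\ |j|>2^i\bigr)
 \le C\Lambda\{\varphi(\mu)+\varphi(\mu_i)+\varphi(D_i)\}.
 \label{eq:condout}
\end{equation}
If $l\le i$ and $\cE$ is either $\cA_{2^i}(\mu)$ or $\cI_i(\mu)$, then
\begin{equation}
 \Pp(\cE\mid\xi_j,\ j\in J_l)
 \le C\Lambda\{\varphi(\mu)+\varphi(\mu_l)+\varphi(\beta_l\Xi_l)\}.
 \label{eq:condblock}
\end{equation}
The hypothesis always holds with $\vartheta=0$ and $\Lambda=C$. Consequently, for $x\ge2^{i/\alpha}$,
\begin{equation}
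 \Pp\Bigl(\cA_\infty(\mu),\ \max_{l\le i}\Xi_l>x\Bigr)
 \le C\bigl\{\mu2^ix^{-\alpha}+(i+1)x^{1-\alpha}\bigr\}.
 \label{eq:joint}
\end{equation}
\end{lemma}

\begin{proof}
The bounds are trivial when $i=0$ in \eqref{eq:condout} and when $l\le1$ in \eqref{eq:condblock}. By Lemma~\ref{lem:blocks}(i), $\cA_{2^i}(\mu)\subset\cI_i(\mu+D_i)$. So the left side of \eqref{eq:condout} is at most $2q_\lambda(\mu+D_i+C\mu_i)$, and \eqref{eq:doubling} gives \eqref{eq:condout}.

Similarly, $\cE\subset\cI_{l-1}(\mu+8\beta_l\Xi_l+D_l)$. Condition on all $\xi_j$ with $|j|>2^{l-1}$ and argue as before. Then integrate out $D_l$, using $\E\varphi(D_l)\le C\varphi(\mu_l)$, which follows from \eqref{eq:doubling} and Lemma~\ref{lem:blocks}(ii). This proves \eqref{eq:condblock}.

The case $\vartheta=0$ is \eqref{eq:apriori}. Hence the left side of \eqref{eq:joint} is at most $C\sum_{l\le i}\{(\mu+\mu_l)2^lx^{-\alpha}+x^{1-\alpha}\}$, and $\sum_{l\le i}\mu_l2^l\le C(i+1)x$.
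\end{proof}

\begin{lemma}[Removing the tempering]
\label{lem:untemper}
Fix $\epsilon>0$. If $\mu$ is small enough, $\lambda\le(2\mu)^{(1+4\epsilon)/\chi}$, and $\{\lambda',\lambda''\}=\{0,\lambda\}$, then
\[
 q_{\lambda'}(\mu)\le q_{\lambda''}(\mu+3\mu^{1+\epsilon})+C\mu^{1+\epsilon}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\mu^{1+\epsilon}$, choose $i$ with $2^{-i\chi}\asymp\mu^{1+4\epsilon}$, and let $x=2^{i/\alpha}\mu^{-\epsilon}$. For the process with parameter $\lambda'$, \eqref{eq:joint} and \eqref{eq:condout} give
\[
 \Pp\Bigl(\cA_\infty(\mu),\ \max_{l\le i}\Xi_l>x\Bigr)\le C\eta,
 \qquad
 \Pp(\cA_\infty(\mu),\ D_i>\eta)\le C\frac\mu\eta\E D_i\le C\eta .
\]
The difference $(1-\e^{-\lambda j})/j$ of the two filters is nonincreasing and at most $\lambda$, and $\lambda\le C2^{-i}$. If $\max_{l\le i}\Xi_l\le x$, then \eqref{eq:layer} shows that the two versions of $S_k^{\le i}$ differ by at most
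\[
 2k\lambda(i+1)x\le Ck(i+1)\mu^{1+3\epsilon}\le k\eta .
\]
So the rest of $\cA_\infty(\mu)$ lies in the event $\cI_i(\mu+2\eta)$ for the parameter $\lambda''$. By Lemma~\ref{lem:apriori}, that event has probability at most $q_{\lambda''}(\mu+3\eta)+C\mu\mu_i/\eta$. Since $\mu\mu_i/\eta\le\eta$, the lemma follows.
\end{proof}

\subsection{Comparison with the innovation walk}

Let $N$ be a large real number, and write
\[
 t=\log N,\qquad B=N^{1/\alpha},\qquad\text{so that}\quad B^{1-\alpha}=B/N=N^{-\chi}.
\]
Let $(U_k)_{k\in\Z}$ be the random walk with $U_0=0$ and $U_{k+1}-U_k=\xi_{\mp k}$. For any summable filter,
\begin{equation}
 S_k=\sum_{h\ge1}b_h(U_{k\mp h}-U_{\mp h}).
 \label{eq:average}
\end{equation}
Two choices of a drift $\nu$ and a horizon $T$ will be treated together.
\begin{enumerate}[label=(\Roman*)]
\item $\nu=N^{-\chi}$ and $T=\infty$.
\item $\nu=0$ and $T=\floor{HN\mathbf e}$, where $H>0$ is fixed and $\mathbf e$ is a standard exponential variable independent of everything else.
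\end{enumerate}
In both settings $T$ is memoryless. Define
\[
 Y=-\inf_{0\le k\le T}(U_k+\nu k),\qquad
 \psi(y)=\Pp(Y\le y),\qquad
 \sigma=\E[\xi-Y]_+ .
\]
Fix $p\in(\alpha-1,\alpha\rho)$. Note that $\chi<p/\alpha<p<1$.

\begin{lemma}[The minimum of the walk]
\label{lem:walk}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $\psi$ is subadditive on $[0,\infty)$, and $\psi(y)\le C\{(1+y)/B\}^p$. In setting (II), for fixed $p'>\alpha\rho$, also $\psi(y)\ge c(y/B)^{p'}$ for $1\le y\le B$.
\item In setting (I), $\sigma=N^{-\chi}(1+O(N^{-c}))$. In setting (II),
\[
 \sigma\sim\tfrac12\E|Z_\alpha(1)|\,\Gamma(1/\alpha)(HN)^{-\chi}.
\]
\item Uniformly in $u\in[0,1]$,
$\E[\xi\psi(u\xi);\xi>0]=\alpha u^{\alpha-1}\sigma+O(N^{-\chi-c})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Markov property at the first passage below $-y$ gives $\Pp(y<Y\le y+z)\le\psi(z)$, which is subadditivity. The identity of \citet{Spitzer1956} reads
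\[
 -\log\E\e^{-Y/y}=\sum_{k\ge1}\frac{\Pp(T\ge k)}k\,d_k,
 \qquad
 d_k:=\E\bigl(1-\e^{-[-U_k-\nu k]_+/y}\bigr).
\]
Let $y\ge1$. Since $k^{-1/\alpha}U_k\Rightarrow Z_\alpha(1)$, we have $d_k\ge p/\alpha$ for $Cy^\alpha\le k\le N/C$, if $C$ is large. Hence $\psi(y)\le\e\,\E\e^{-Y/y}\le C(y/B)^p$. In setting (II), $d_k\le\min\{Ck^{1/\alpha}/y,\Pp(U_k<0)\}$. This gives $\E\e^{-Y/y}\ge c(y/B)^{p'}$ for $y\le B$. By subadditivity, $\E\e^{-Y/y}\le\sum_{j\ge0}\e^{-j}\psi((j+1)y)\le C\psi(y)$.

(ii) We use the recursion of \citet{Lindley1952}. In setting (I), $Y$ is finite and $Y':=[Y-\xi-\nu]_+$ has the law of $Y$. The difference $Y'-Y=[\xi+\nu-Y]_+-\xi-\nu$ is integrable. Its mean is zero, as one sees by letting $a\to\infty$ in $\E(Y'\wedge a-Y\wedge a)=0$. Thus $\E[\xi+\nu-Y]_+=\nu$, and
\[
 0\le\nu-\sigma\le\nu\,\E\psi(|\xi|+1)\le C\nu B^{-p}.
\]
In setting (II) the recursion gives $\E Y=\Pp(T\ge1)(\E Y+\sigma)$, that is, $\sigma=\E Y/\E T$. By Spitzer's identity,
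\[
 \E Y=\sum_{k\ge1}\e^{-k/(HN)}\frac{\E|U_k|}{2k}
 \sim\tfrac12\E|Z_\alpha(1)|\,\Gamma(1/\alpha)(HN)^{1/\alpha}.
\]

(iii) We may assume $\delta<p-\alpha+1$. As $y\to\infty$, Assumption~\ref{ass:innov} gives
\[
 \E[\xi;\xi\ge y]=\frac{\alpha c_+}{\alpha-1}y^{1-\alpha}+O(y^{1-\alpha-\delta}),
 \qquad
 \E[\xi-y]_+=\frac{c_+}{\alpha-1}y^{1-\alpha}+O(y^{1-\alpha-\delta}).
\]
Therefore, for all $y\ge0$ and $u\in[0,1]$,
\[
 \bigl|\E[\xi;\xi>0,\ u\xi\ge y]-\alpha u^{\alpha-1}\E[\xi-y]_+\bigr|\le C(1+y)^{1-\alpha-\delta}.
\]
Integrate against the law of $Y$. By (i), $\E(1+Y)^{1-\alpha-\delta}\le CB^{1-\alpha-\delta}$.
\end{proof}

For the next lemma and throughout Section~\ref{sec:sharp}, fix $\gamma_0\in(1/\alpha,1)$ and assume $0\le\lambda\le N^{-\gamma_0}$. Put
\[
 r=N\wedge\lambda^{-1},\qquad Q=\log r\in[\gamma_0t,t].
\]
Choose $n=2^i$ so that $K:=N/n$ lies in $[t^{\chi/4},2t^{\chi/4})$. The lemma is a quantitative form, for the minimum, of the cluster compression used in \cite{Yu2026}.

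\begin{lemma}[Macroscopic survival]
\label{lem:macro}
In both settings, uniformly in $y\ge0$,
\begin{align}
 \Pp\bigl(S_k^{>i}+Q\nu k\ge-Qy,\ 1\le k\le(n+T)\wedge Nt\bigr)&\le\psi(y)+CK^{-p},
 \label{eq:macroup}\\
 \Pp\bigl(S_k+Q\nu k>-Qy,\ 1\le k\le n+T\bigr)&\ge\psi(y)-CK^{-p}.
 \label{eq:macrolow}
\end{align}
\end{lemma}

\begin{proof}
Let $d=\floor{N/t}$ and $z=B/K$, so that $\nu d\le\nu n\le z$. Split the filter as $b_h=[b_h-b_d]_++b_h\wedge b_d$. The first part is supported on $[1,d]$ and has mass $Q+O(\log t)$. Normalize it to probability weights $\omega_h$. The second part is nonincreasing and has mass $O(\log t)$ on $[1,Nt]$. Apply \eqref{eq:average} and \eqref{eq:maxineq} to the first part, and Lemma~\ref{lem:blocks}(iii) to the second. This gives
\begin{equation}
 \E\max_{k\le Nt}\Bigl|\frac{S_k}Q-\sum_{h=1}^d\omega_hU_{k\mp h}\Bigr|
 \le C\frac{\log t}{t}(Nt)^{1/\alpha}+Cd^{1/\alpha}
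 \le\frac{Cz}K .
 \label{eq:smooth}
\end{equation}
The same bound holds for $S^{>i}$ and the walk $\bar U$ built from the variables $\xi_j\1_{\{|j|>n\}}$. The process $U'_k=\bar U_{n+1+k}$, $k\ge0$, is a copy of $(U_k)_{k\ge0}$.

To prove \eqref{eq:macroup}, let $\tau$ be the first $k$ with $U'_k+\nu k<-y-5z$. The event that $\tau$ is finite and at most $T$ has probability $1-\psi(y+5z)$. After removing a part of probability $O(1/K)$, we also have on this event:
\begin{itemize}
\item $\tau\le Nt/2$. In setting (I), use $\Pp(\sup_{k\ge Nt/2}|U_k|/k\ge\nu)\le Ct^{-\chi}$; in setting (II), use the tail of $T$.
\item $T>\tau+d$, by lack of memory.
\item $|U'_{\tau+k}-U'_\tau|\le z$ for $0\le k\le2d$, by the Markov property and \eqref{eq:maxineq}.
\item The maximum in \eqref{eq:smooth}, for $S^{>i}$ and $\bar U$, is at most $z$.
\end{itemize}
Then $k=n+1+\tau+d$ lies in the range of \eqref{eq:macroup}, and
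\[
 S_k^{>i}/Q+\nu k\le U'_\tau+\nu\tau+2z+3\nu n<-y .
\]
Since $\psi(y+5z)\le\psi(y)+CK^{-p}$, \eqref{eq:macroup} follows.

For \eqref{eq:macrolow} we may assume $y\ge4z$, as otherwise $\psi(y)\le CK^{-p}$. The laws of $T$ and $T+n+d$ differ by $O(1/K)$ in total variation. Hence, with probability at least $\psi(y-4z)-C/K$, the following hold: $U_k+\nu k\ge-y+4z$ for $0\le k\le T+n+d$; $|U_{-h}|\le z$ for $0\le h\le d$; and the maximum in \eqref{eq:smooth} is at most $z$. These imply $S_k/Q+\nu k\ge-y+z$ for $k\le(n+T)\wedge Nt$. The times $k>Nt$ cost a further probability $O(t^{-\chi})$, by Lemma~\ref{lem:blocks}(iii) in setting (I) and by the tail of $T$ in setting (II). Subadditivity of $\psi$ finishes the proof.
\end{proof}

\section{Proof of the sharp asymptotics}
\label{sec:sharp}

\subsection{An approximate renewal equation}

Keep the notation of Lemma~\ref{lem:macro}. Let $0\le\vartheta\le\theta$ and $\varphi=\varphi_\vartheta$, and define
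\begin{gather*}
 \mu_*=QN^{-\chi},\qquad
 \Lambda=\sup_{\mu\ge\mu_*}\frac{q_\lambda(\mu)}{\varphi(\mu)}\in[1,\infty),\qquad
 f_\lambda(s)=\e^sq_\lambda(\e^{-s}),\\
 s_*=Q-\frac t\alpha-2\sqrt t,\qquad
 G(s)=\alpha\,w\Bigl(\frac{s+t/\alpha}Q\Bigr)^{\alpha-1},\qquad
 \cA=\cA_{n+T}(Q\nu).
\end{gather*}

\begin{proposition}
\label{prop:main}
In both settings, for all large $N$, uniformly in $0\le\lambda\le N^{-\gamma_0}$ and $0\le\vartheta\le\theta$,
\begin{align}
 \Pp(\cA)&\le\sigma\int_0^{s_*}G(s)f_\lambda(s)\dd s+C\Lambda N^{-\chi}t^{1-\vartheta-c},
 \label{eq:mainup}\\
 \Pp(\cA)&\ge\sigma\int_0^{s_*}[G(s)-t^{-c}]_+f_\lambda(s)\dd s+cN^{-\chi}.
 \label{eq:mainlow}
\end{align}
\end{proposition}

The proof occupies the next three subsections. Put $\cU=\Lambda N^{-\chi}t^{1-\vartheta}$, and call a term \emph{negligible} if it is $O(\cU t^{-c})$. Let
\[
 R=K^{p/4},\qquad x_1=B/t,\qquad \cX=[B/(2R),\,BR],\qquad
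 \cL=\{l:\sqrt B\le2^l\le r\e^{-\sqrt t}\}.
\]
Let $\cM$ be the interval of positive integers in $\bigcup_{l\in\cL}J_l$, and write $w_m=w(Q^{-1}\log m)$. The coefficient $a_k(m)$ is nondecreasing in $k$. For $m\in\cM$ we have $\lambda m\le\e^{-\sqrt t}$, and hence
\begin{equation}
 a_k(m)=
 \begin{cases}
 (1+O(1/t))\,k/m,&k\le m/t,\\
 Qw_m+O(\log t),&N/t^{10}\le k\le Nt.
 \end{cases}
 \label{eq:response}
\end{equation}
In the second range, $a_k(m)$ equals $A(m+k-1)-A(m-1)$ for the sign $+$ and $A(m)$ for the sign $-$. Both bounds of the proposition will be expressed through
\[
 \cS(a,\Delta):=\sum_{m\in\cM}
 \E\Bigl[q_\lambda(a\xi/m)\,[\psi(\xi w_m)+\Delta]_+;\ \xi\in\cX\Bigr].
\]

\subsection{Reduction to one large innovation}

We show that
\begin{equation}
 \Pp(\cA)\le\cS(1+t^{-1/2},\,CK^{-p})+O(\cU t^{-c}).
 \label{eq:redup}
\end{equation}

\medskip\noindent
\textit{Step 1: separating the outer blocks.}
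For $l\le i$ we have $\mu_l\ge\mu_*$ and $\varphi(\mu_l)\le Ct^{1-\vartheta}2^{-l\chi}$. In particular, $\Lambda\varphi(\mu_i)\le CK^\chi\cU$. By Lemma~\ref{lem:blocks}(ii), $\Pp(D_i>a\mu_*)\le C(K^\chi/t)^\alpha a^{-\alpha}$. Since $\cA\subset\cA_n(\mu_*)$, \eqref{eq:condout} and \eqref{eq:doubling} give
\[
 \Pp(\cA,\ D_i>\mu_*)\le C\,\cU K^\chi(K^\chi/t)^\alpha,
\]
which is negligible.

On $\cA\cap\{D_i\le\mu_*\}$ the event $\cI:=\cI_i(2\mu_*)$ occurs. So does the event in \eqref{eq:macroup} with $y=\sum_{l\le i}W_l$, where
\[
 W_l:=Q^{-1}\max_{0\le k\le Nt}S_k^{(l)}\in[0,3\Xi_l].
\]
The event $\cI$ and the variables $W_l$, $l\le i$, are independent of $(S^{>i},T)$. Also $K^{-p}\Pp(\cI)\le CK^{\chi-p}\cU$ is negligible. By \eqref{eq:macroup} and subadditivity of $\psi$,
\begin{equation}
 \Pp(\cA)\le\sum_{l\le i}\E[\1_{\cI}\psi(W_l)]+O(\cU t^{-c}).
 \label{eq:subadd}
\end{equation}

\medskip\noindent
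\textit{Step 2: locating the relevant blocks.}
To estimate any part of the $l$th term in \eqref{eq:subadd}, we condition on the block $J_l$. By \eqref{eq:condblock}, this replaces $\1_{\cI}$ by $C\Lambda\{\varphi(\mu_l)+\varphi(\beta_l\Xi_l)\}$. The first summand contributes, in total, at most
\[
 C\Lambda\sum_{l\le i}\varphi(\mu_l)\E\psi(3\Xi_l)
 \le C\Lambda t^{1-\vartheta}\sum_{l\le i}2^{-l\chi}(2^l/N)^{p/\alpha}
 \le C\,\cU K^{\chi-p/\alpha}.
\]
This is negligible. It also covers the second summand on $\{\Xi_l<1\}$, because $\beta_l\le\mu_l$. From now on, only the second summand has to be checked when a part of \eqref{eq:subadd} is discarded. For $x\ge1$,
\begin{equation}
 \E[\varphi(\beta_l\Xi_l);\ x\le\Xi_l<2x]\le Cx^{1-\alpha}\phi_l(x),
 \qquad
 \phi_l(x):=\min\Bigl\{\frac{2^l}x,\ \frac{\exp(-\lambda2^{l-2})}{(1+[\log(2^l/x)]_+)^{\vartheta}}\Bigr\}.
 \label{eq:dyadic}
\end{equation}
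We have $\sum_{l\le i}\phi_l(x)\le Ct^{1-\vartheta}$. So the events $\{x\le\Xi_l<2x\}$, $l\le i$, together contribute at most
\[
 C\,\cU\,(x/B)^{1-\alpha}\min\{1,x/B\}^p .
\]
Sum over dyadic $x$. Since $p>\alpha-1$, the events $\{\Xi_l\notin[B/R,BR]\}$ give a negligible total.

For $x\in\cX$, the sum of $\phi_l(x)$ over $l\le i$ with $l\notin\cL$ is $O(t^{1/2-\vartheta})$. Indeed, the blocks with $2^l<\sqrt B$ give $O(R/\sqrt B)$. For the others, $\log(2^l/x)\ge ct$. Of these, $O(\sqrt t)$ have $2^l\le r$, and the rest are damped by the exponential factor. Hence we may restrict \eqref{eq:subadd} to $l\in\cL$ and to the events $\{B/R\le\Xi_l\le BR\}$.

\medskip\noindent
\textit{Step 3: locating the innovation.}
Call $m\in J_l$ dominant if replacing $\xi_m$ by zero makes $\Xi_l$ at most $x_1$. List $J_l$ in increasing order. Let $m$ be the first index at which the running sum exceeds $x_1/4$ in absolute value, or any index if there is none. Then $m$ is dominant unless both the running sum and the running sum restarted after $m$ exceed $x_1/4$ in absolute value. By \eqref{eq:maxineq}, the probability that $J_l$ has no dominant index is at most $C(2^lx_1^{-\alpha})^2$. This case contributes at most
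\[
 C\Lambda\sum_{l\in\cL}2^{-l}BR\,(2^lx_1^{-\alpha})^2\le C\Lambda N^{-\chi}t^5\e^{-\sqrt t},
\]
which is negligible.

If $m$ is dominant and $B/R\le\Xi_l\le BR$, then $|\xi_m|\in\cX$ and
\[
 W_l\le[\xi_m]_+\,a_{\floor{Nt}}(m)/Q+3x_1 .
\]
Use subadditivity again. The term $\psi(3x_1)$ is at most $\min\{\psi(3\Xi_l),Ct^{-p}\}$. By \eqref{eq:dyadic} it contributes $O(\cU R^{\alpha-1}t^{-p})$, which is negligible. It is the only term when $\xi_m<0$. Thus
\begin{equation}
 \Pp(\cA)\le\sum_{|m|\in\cM}
 \E\bigl[\1_{\cI}\,\psi\bigl(\xi_ma_{\floor{Nt}}(m)/Q\bigr);\ \xi_m\in\cX\bigr]+O(\cU t^{-c}).
 \label{eq:onejump}
\end{equation}

\medskip\noindent
\textit{Step 4: the innovation acts as a drift.}
Condition on $\xi_m=x\in\cX$, and put $\mu=x/|m|$. Choose $l'$ with $2^{l'}\le|m|/t<2^{l'+1}$. Let $D'$ be $D_{l'}$ computed with $\xi_m$ replaced by zero. Since $|m|\le N\e^{-\sqrt t}$,
\[
 \mu_*+\mu_{l'}+\E D'\le t^{-20}\mu .
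\]
If $m<0$, then $a_k(m)=0$ for $k\le2^{l'-1}$. Together with \eqref{eq:response}, this gives
\[
 \cI\subset\cI_{l'}\bigl(2\mu_*+D'+\1_{\{m>0\}}(1+C/t)\mu\bigr).
\]
The variable $D'$ is independent of $S^{\le l'}$. Apply Lemma~\ref{lem:apriori} conditionally on it. If $m>0$ and $D'\le\mu/t$, use \eqref{eq:extend} with $\eta=\mu/t$. In the other cases the conditional probability is at most $C(\mu_*+\mu_{l'}+tD')$. We obtain
\[
 \Pp(\cI\mid\xi_m=x)\le\1_{\{m>0\}}\,q_\lambda\bigl((1+t^{-1/2})x/m\bigr)+t^{-10}x/|m| .
\]
The last term contributes at most
\begin{equation}
 t^{-10}\sum_{|m|\in\cM}|m|^{-1}\,\E[\xi;\xi\in\cX]\le t^{-8}N^{-\chi}
 \label{eq:tiny}
\end{equation}
to \eqref{eq:onejump}. For $m>0$, \eqref{eq:response} gives $xa_{\floor{Nt}}(m)/Q\le xw_m+B/K$. Since $\psi(B/K)\le CK^{-p}$, \eqref{eq:redup} follows.

\subsection{Inserting one large innovation}

We show that
\begin{equation}
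 \Pp(\cA)\ge\cS(1-t^{-1/2},\,-CK^{-p})-t^{-8}N^{-\chi}.
 \label{eq:redlow}
\end{equation}
Fix $m\in\cM$ and $x\in\cX$. Put $x'=x-x_1$, $\mu=(1-t^{-1/2})x/m$, and $y=[xw_m-B/K]_+$. By \eqref{eq:response} and monotonicity in $k$,
\begin{equation}
 x'a_k(m)\ge
 \begin{cases}
 \mu k,&k\le m/t,\\
 x'/(2t),&m/t<k\le N/t^{10},\\
 Qy,&k>N/t^{10}.
 \end{cases}
 \label{eq:lift}
\end{equation}
Let $\cE$ be the event that $S_k>-x'/(2t)$ for $k\le N/t^{10}$ and $S_k+Q\nu k>-Qy$ for $1\le k\le n+T$. By Lemma~\ref{lem:blocks}(iii), the first requirement fails with probability $O(Rt^{-3})$. Hence \eqref{eq:macrolow} gives $\Pp(\cE)\ge\psi(xw_m)-CK^{-p}$. By association, applied conditionally on $T$,
\[
 \Pp(\cA_\infty(\mu)\cap\cE)\ge q_\lambda(\mu)\,[\psi(xw_m)-CK^{-p}]_+ .
\]
Let $\mathcal F=\{\xi_j\le x_1\text{ for all }j\in\cM\}$. Since $\mu\ge N^{-\chi}\e^{\sqrt t}/(4R)$, \eqref{eq:joint} gives
\[
 \Pp(\cA_\infty(\mu)\setminus\mathcal F)
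 \le C\bigl(\mu N\e^{-\sqrt t}x_1^{-\alpha}+tx_1^{1-\alpha}\bigr)\le t^{-10}x/m .
\]

Take a configuration in $\cA_\infty(\mu)\cap\cE\cap\mathcal F$ and replace $\xi_m$ by $x$. This raises $S_k$ by at least $x'a_k(m)$, so by \eqref{eq:lift} the new configuration is in $\cA$. Therefore
\[
 \Pp\bigl(\cA,\ \xi_j\le x_1\text{ for }j\in\cM\setminus\{m\}\bigm|\xi_m=x\bigr)
 \ge q_\lambda(\mu)[\psi(xw_m)-CK^{-p}]_+-t^{-10}x/m .
\]
Integrate over $x\in\cX$. The resulting events are disjoint for different $m$, because $B/(2R)>x_1$. Summing over $m$ and using \eqref{eq:tiny} proves \eqref{eq:redlow}.

\subsection{Summation over the position of the innovation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $(a,\Delta)$ be the pair in \eqref{eq:redup} or in \eqref{eq:redlow}, and fix $\xi=x\in\cX$. As $q_\lambda$ is monotone, we may replace $m$ in $q_\lambda(ax/m)$ by a real variable $m'$ and integrate. For the upper bound we take $m'\in[m-1,m]$, and for the lower bound $m'\in[m,m+1]$. Substitute $m'=ax\e^s$, so that
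\[
 q_\lambda(ax/m')\dd m'=axf_\lambda(s)\dd s,
 \qquad
 \log m=s+t/\alpha+O(\log t).
\]
The range of $s$ contains $[-\sqrt t,s_*]$ and is contained in $[-t/\alpha,s_*+\frac32\sqrt t]$. Write $u_s=w((s+t/\alpha)/Q)$. Then $x|w_m-u_s|\le B/K$, so replacing $w_m$ by $u_s$ changes $\psi(xw_m)$ by $O(K^{-p})$. Next,
\begin{gather*}
 \E[\xi\psi(\xi);\ \xi>0,\ \xi\notin\cX]\le CN^{-\chi}(R^{\alpha-1-p}+R^{1-\alpha}),\\
 K^{-p}\,\E[\xi;\ \xi\in\cX]\le CN^{-\chi}R^{\alpha-1}K^{-p}.
\end{gather*}
By Lemma~\ref{lem:walk}(ii) and (iii), it follows that, uniformly in $s$,
\[
 a\,\E\bigl[\xi\{\psi(\xi u_s)+O(K^{-p})\};\ \xi\in\cX\bigr]=\sigma\{G(s)+O(t^{-c})\}.
\]
After decreasing $c$, we obtain
\begin{align*}
 \cS(1+t^{-1/2},CK^{-p})&\le\sigma\int_{-t/\alpha}^{s_*+\frac32\sqrt t}(G(s)+t^{-c})f_\lambda(s)\dd s,\\
 \cS(1-t^{-1/2},-CK^{-p})&\ge\sigma\int_{-\sqrt t}^{s_*}[G(s)-t^{-c}]_+f_\lambda(s)\dd s .
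\end{align*}

In the first integral $\e^{-s}\ge\mu_*$. Thus $f_\lambda(s)\le\Lambda(1+s)^{-\vartheta}$ for $s\ge0$, while $f_\lambda(s)\le\e^s$ for $s<0$. So the term $t^{-c}$ and the ranges $s<0$ and $s>s_*$ are negligible, and \eqref{eq:mainup} follows from \eqref{eq:redup}.

On $[-\sqrt t,0]$ the ratio $(s+t/\alpha)/Q$ stays in a compact subset of $(0,1)$, so $G\ge c$ there. By \eqref{eq:apriori}, also $\int_{-\sqrt t}^0f_\lambda\ge c$. This range therefore contributes at least $cN^{-\chi}$, which absorbs the error in \eqref{eq:redlow}. This proves \eqref{eq:mainlow}.
\end{proof}

\subsection{Proof of the small-drift theorem}

Take $\lambda=0$ and setting (I), and write $f=f_0$. Then $\Pp(\cA)=q_0(\mu_*)$ and $\mu_*=\e^{-\tau}$, where $\tau=\chi t-\log t$ takes all large values as $N$ varies. Divide \eqref{eq:mainup} and \eqref{eq:mainlow} by $\mu_*$ and substitute $s=v\tau$. We have $s_*/\tau=1-O(\tau^{-1/2})$. By Lemma~\ref{lem:walk}(ii) and the H\"older continuity of $w^{\alpha-1}$,
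\[
 \frac{\sigma\tau}{\mu_*}G(v\tau)=g(v)+O(\tau^{-c}),\qquad0\le v\le1 .
\]
Hence there is $c_0\in(0,1/2)$ such that, for large $\tau$ and $0\le\vartheta\le\theta$,
\begin{align}
 f(\tau)&\le\int_0^1g(v)f(v\tau)\dd v+C\Lambda(\tau)\tau^{-\vartheta-c_0},
 \label{eq:renup}\\
 f(\tau)&\ge\int_0^{1-\tau^{-c_0}}[g(v)-\tau^{-c_0}]_+f(v\tau)\dd v+\frac c\tau,
 \label{eq:renlow}
\end{align}
where $\Lambda(\tau)=1\vee\sup_{0\le s\le\tau}(1+s)^\vartheta f(s)$.

\medskip\noindent
\textit{A first bound.}
Fix $\vartheta\in[0,\theta)$ with $\vartheta+c_0>\theta$. By \eqref{eq:kappa}, $\int_0^1g(v)v^{-\vartheta}\dd v<1$. So \eqref{eq:renup} gives $(1+\tau)^\vartheta f(\tau)\le(1-c)\Lambda(\tau)$ for all $\tau$ beyond some $\tau_0$. Then $\Lambda(\tau)\le\max\{\Lambda(\tau_0),(1-c)\Lambda(\tau)\}$, and $\Lambda(\tau)$ is bounded. Inserting this in \eqref{eq:renup} and \eqref{eq:renlow} gives
\begin{equation}
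 f(\tau)=\int_0^1g(v)f(v\tau)\dd v+O(\tau^{-\vartheta-c_0}).
 \label{eq:renewal}
\end{equation}

\medskip\noindent
\textit{Existence of the limit.}
Let $F(x)=\e^{\theta x}f(\e^x)$ for $x\in\R$, and $\pi(y)=g(\e^{-y})\e^{-\kappa y}\1_{\{y>0\}}$. By \eqref{eq:kappa}, $\pi$ is a probability density, and its mean is finite. Put $\zeta=F-\pi*F$. Then $|\zeta(x)|\le C\e^{-c|x|}$: for $x\to\infty$ this is \eqref{eq:renewal}, and for $x\to-\infty$ it holds because $f$ is bounded. Since $q_0$ is monotone, $\zeta$ is continuous almost everywhere. It is therefore directly Riemann integrable.

As $F(x)\le C\e^{\theta x}$, we have $\pi^{*j}*F\to0$ pointwise, and so $F=\sum_{j\ge0}\pi^{*j}*\zeta$. The key renewal theorem \citep[Chapter~XI]{Feller1971} gives
\[
 F(x)\longrightarrow C':=\frac{\int_\R\zeta(y)\dd y}{\int_0^\infty y\pi(y)\dd y}\in[0,\infty),
 \qquad x\to\infty .
\]

\medskip\noindent
\textit{Positivity of the limit.}
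Let $0<\epsilon<\min\{c_0,\kappa\}$ and $\underline f(s)=(s^{-\theta}+s^{-\theta-\epsilon})\1_{\{s\ge1\}}$. With $\underline f$ in place of $f$, the integral in \eqref{eq:renlow} is at least
\[
 \tau^{-\theta}(1-C\tau^{-c_0}-C\tau^{-\kappa})
 +\tau^{-\theta-\epsilon}\Bigl(\int_0^1g(v)v^{-\theta-\epsilon}\dd v-o(1)\Bigr).
\]
The last integral is greater than $1$. So the whole expression is at least $\underline f(\tau)$ for all $\tau$ beyond some large $\tau_1$. By \eqref{eq:renlow} and the monotonicity of $q_0$, there is $c>0$ with $f\ge c\underline f$ on $[0,\tau_1]$. The integral in \eqref{eq:renlow} involves $f$ only on $[0,\tau-1]$. By induction over unit intervals, $f\ge c\underline f$ on $[0,\infty)$. Thus $C'>0$.

We have proved $f(\tau)\sim C'\tau^{-\theta}$, which is the asymptotic relation in Theorem~\ref{thm:drift}. The formula for $C_\pm$ is obtained in the next subsection.

\subsection{Finite horizons, tempering, and records}

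We now prove Theorem~\ref{thm:sharp}. Choose $\gamma_0\in(1/\alpha,\gamma)$. Then $\lambda_N\le N^{-\gamma_0}$ for large $N$, and $Q/t\to\gamma$. Lemma~\ref{lem:untemper}, used in both directions, and the regular variation of $q_0$ show that for each $\epsilon\in(0,1)$,
\begin{equation}
 f_\lambda(s)\sim C's^{-\theta}\quad\text{as }s\to\infty,
 \quad\text{uniformly over $\lambda$ with }s\le(1-\epsilon)\chi\log(1/\lambda).
 \label{eq:flambda}
\end{equation}

Take $\vartheta=\theta$. We claim that $\Lambda$ is bounded, uniformly in $N$ and $\lambda\le N^{-\gamma_0}$. Note that $s_*\le\chi Q$. Apply \eqref{eq:mainup} in setting (I). Bound $f_\lambda(s)$ by \eqref{eq:flambda} and \eqref{eq:apriori} for $s\le(1-\epsilon)\chi Q$, and by $\Lambda(1+s)^{-\theta}$ on the rest of $[0,s_*]$. This gives
\[
 \frac{q_\lambda(\mu_*)}{\varphi(\mu_*)}\le C_\epsilon+C(\epsilon+t^{-c})\Lambda\le C_\epsilon+\frac\Lambda2
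\]
for a small fixed $\epsilon$ and all $N$ beyond some $N_0$. Keep $\lambda$ fixed and use this with each $N'\in[N_0,N]$ in place of $N$. The value of $\mu_*$ depends continuously and decreasingly on $N'$, and it is at least $c$ at $N'=N_0$. Hence $\Lambda\le C+\Lambda/2$, which proves the claim.

Now put $\lambda=\lambda_N$ and $s=(u-1/\alpha)t$. For $1/\alpha<u<\gamma$ we have $u-1/\alpha<\chi\gamma$, so \eqref{eq:flambda} applies. The bound on $\Lambda$ permits dominated convergence, and
\[
 t^{-\kappa}\int_0^{s_*}G(s)f_{\lambda_N}(s)\dd s
 \longrightarrow C'\alpha\int_{1/\alpha}^\gamma w(u/\gamma)^{\alpha-1}(u-1/\alpha)^{-\theta}\dd u
 =C'\chi^{-\theta}\Phi(\gamma).
\]
The limit is the same with $[G-t^{-c}]_+$ in place of $G$. Set
\[
 \Pi_N=\tfrac12\E|Z_\alpha(1)|\,C'\chi^{-\theta}\Phi(\gamma)N^{-\chi}t^\kappa,
 \qquad
 F_N(x)=\frac{P_{n+\floor{Nx}}(\lambda_N)}{\Pi_N}.
\]
Proposition~\ref{prop:main} in setting (II) and Lemma~\ref{lem:walk}(ii) give, for every $H>0$,
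\[
 \int_0^\infty\e^{-x/H}F_N(x)\dd x=\frac{H\,\Pp(\cA)}{\Pi_N}
 \longrightarrow\Gamma(1/\alpha)H^{1/\alpha}=\int_0^\infty\e^{-x/H}x^{-\chi}\dd x .
\]
By the continuity theorem for Laplace transforms \citep[Section~XIII.1]{Feller1971}, $\int_0^xF_N\to\alpha x^{1/\alpha}$ for all $x>0$. Each $F_N$ is nonincreasing, so $F_N(x)\to x^{-\chi}$ locally uniformly on $(0,\infty)$. Since $n=o(N)$, we get $P_N(\lambda_N)\sim\Pi_N$. This is \eqref{eq:sharp}, with the constant stated in Theorem~\ref{thm:drift}.

We also get $\sum_{k=n}^NP_k(\lambda_N)\sim\alpha N\Pi_N$. For $k<n$, taking expectations in \eqref{eq:condout} with $\mu=\mu_*$ gives $P_k(\lambda_N)\le Ck^{-\chi}t^\kappa$. These terms sum to $o(N\Pi_N)$. As $\E\mathcal R_N(\lambda_N)=\sum_{k\le N}P_k^-(\lambda_N)$, \eqref{eq:records} follows.

\section{Proof of the crossover theorem}
\label{sec:cross}

\subsection{Reduction to a moving average of the walk}

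In this section $\gamma\le1/\alpha$, $\lambda=\lambda_N$, and $r=1/\lambda=N^{\gamma+o(1)}$. We now choose $n=2^i\in[rt^2,2rt^2)$. The function $\psi$ refers to setting (II) with $H=1$. As before, $\bar U$ is the walk built from $\xi_j\1_{\{|j|>n\}}$, and $U'_k=\bar U_{n+1+k}$. Note that $\bar U$ vanishes on $[-n,n+1]$. Both $\sum_{h>n}b_h$ and $\E D_i$ are $O(\e^{-t^2/2})$. By \eqref{eq:average} and Markov's inequality, the event
\[
 \Omega=\Bigl\{D_i\le\frac1N,\quad
 \max_{k\le N}\Bigl|S_k^{>i}-\sum_{h=1}^nb_h\bar U_{k\mp h}\Bigr|\le1\Bigr\}
\]
has probability at least $1-N^{-5}$. It is independent of the $\xi_j$ with $|j|\le n$.

A moving average can stay above a level while the walk makes short visits below it. The next lemma shows that such visits do not change the exponent.

\begin{lemma}[Short excursions]
\label{lem:short}
For $y\ge n^{1/\alpha}$,
\[
 \Pp\Bigl(\max_{1\le h\le n}U_{k+h}\ge-y\text{ for all }0\le k\le N/2\Bigr)\le C(y/B)^p .
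\]
\end{lemma}

\begin{proof}
At the cost of a constant factor, we may intersect the event with $\{T\le N/2\}$. The part where $Y\le2y$ has probability at most $\psi(2y)$.

Suppose that $2^ly<Y\le2^{l+1}y$ with $l\ge1$. Let $\tau\le T$ be the first passage time of $U$ below $-2^ly$, and let $V=\max_{1\le h\le n}(U_{\tau+h}-U_\tau)$. On the event in the lemma, $V\ge2^{l-1}y$. Moreover, either $T<\tau+n$, or during $[\tau+n,T]$ the walk falls below $U_{\tau+n}$ by at most $V+2^ly\le3V$. By the Markov property, lack of memory, and \eqref{eq:maxineq}, this has probability at most
\[
 \E\Bigl[\frac nN+\psi(3V);\ V\ge2^{l-1}y\Bigr]
 \le Cn(2^ly)^{-\alpha}\Bigl\{\frac nN+(2^ly/B)^p\Bigr\}.
\]
Sum over $l$, using $ny^{-\alpha}\le1$ and $n/N\le(y/B)^p$.
\end{proof}

\subsection{The upper bound}

On $\cA_N(0)\cap\Omega$ the event $\cI=\cI_i(1/N)$ occurs. Also $\sum_{h\le n}b_h\bar U_{k\mp h}\ge-2A(N)\Sigma_i-1$ for $1\le k\le N$. Since $A(N)\le2A(n)$ and $A(n)\ge\e^{-1}$, the walk $U'$ satisfies the event of Lemma~\ref{lem:short} with $y=4\Sigma_i+3+n^{1/\alpha}$. By independence,
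\[
 P_N(\lambda)\le CB^{-p}\,\E\Bigl[\1_{\cI}\Bigl(n^{p/\alpha}+\sum_{l\le i}\Xi_l^p\Bigr)\Bigr]+N^{-5}.
\]
Apply \eqref{eq:condblock} with $\vartheta=0$. Because $p<\alpha<1+p$,
\[
 \E[\1_{\cI}\Xi_l^p]
 \le C\mu_l2^{lp/\alpha}+C\,\E\bigl[(1\wedge2^{-l}\Xi_l)\,\Xi_l^p\bigr]
 \le C2^{l(1+p-\alpha)}.
\]
Likewise $n^{p/\alpha}\Pp(\cI)\le C\mu_in^{p/\alpha}\le Cn^{1+p-\alpha}$. Hence $P_N(\lambda)\le CB^{-p}n^{1+p-\alpha}$. Letting $p\uparrow\alpha\rho$ gives
\[
 \limsup_{N\to\infty}\frac{\log P_N(\lambda_N)}{\log N}
 \le-\rho+\gamma(1+\alpha\rho-\alpha)=-\rho+\alpha\gamma(\rho-\chi).
\]

\subsection{The lower bound}

Fix a small $\epsilon>0$ and put $x=rN^\epsilon$. For each integer $m\in[r/2,r]$ we have $a_k(m)\ge c(k\wedge r)/r$. Let $S'$ be $S^{\le i}$ with $\xi_m$ replaced by zero. By Lemma~\ref{lem:blocks},
\[
 \E\sup_{k\ge1}\frac{|S'_k|}{k\wedge r}\le C+\frac{Ctn^{1/\alpha}}r\le Ct^3 .
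\]
So with probability at least $1/2$, $|S'_k|\le t^4(k\wedge r)$ for all $k$, and $\xi_j\le x$ for all $j\in[r/2,r]\setminus\{m\}$. Intersect this event with the independent event $\{\xi_m>x\}$. The intersections are disjoint for different $m$, and on each of them $S_k^{\le i}\ge(cN^\epsilon-t^4)(k\wedge r)$. Hence
\begin{equation}
 \Pp\bigl(S_k^{\le i}\ge t^2(k\wedge r)\text{ for all }k\bigr)\ge cr^{1-\alpha}N^{-\alpha\epsilon}.
 \label{eq:innerlow}
\end{equation}

Let $y=r\wedge B=N^{\gamma+o(1)}$. On $\Omega\cap\{\min_{0\le k\le N}U'_k\ge-y\}$, we have $S_k^{>i}\ge-1$ for $k\le r$, and $S_k^{>i}\ge-A(n)r-1$ for $k\le N$. This event is independent of the one in \eqref{eq:innerlow}, and the two together imply $\cA_N(0)$.

It remains to bound $\pi_N$ from below, where $\pi_k=\Pp(\min_{0\le j\le k}U_j\ge-y)$. Let $\tilde\psi$ be the function $\psi$ with $N^{1+\epsilon}$ in place of $N$. Splitting according to whether its horizon is less than $N$ gives
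\[
 \tilde\psi(y)\le\pi_N+N^{-1-\epsilon}\sum_{k<N}\pi_k\le\pi_N+CN^{-\epsilon}\psi(y).
\]
Let $p\uparrow\alpha\rho$ and $p'\downarrow\alpha\rho$ in Lemma~\ref{lem:walk}(i). This gives $\psi(y)\le(y/B)^{\alpha\rho}N^{o(1)}$ and $\tilde\psi(y)\ge(y/B)^{\alpha\rho}N^{-\epsilon\rho-o(1)}$. Since $\rho<1$, we get $\pi_N\ge(y/B)^{\alpha\rho}N^{-\epsilon}$ for large $N$. Consequently
\[
 P_N(\lambda_N)\ge cr^{1-\alpha}N^{-\alpha\epsilon}(\pi_N-N^{-5})
 \ge N^{-\rho+\alpha\gamma(\rho-\chi)-3\epsilon-o(1)}.
\]
Letting $\epsilon\downarrow0$ completes the proof of Theorem~\ref{thm:cross}.

\subsection{Comments on extensions}

The condition $c_+>0$ provides the large positive innovations. It also gives $\rho>\chi$, which is what allows $p>\alpha-1$ in Lemma~\ref{lem:walk}. The argument therefore does not cover $\alpha=2$ or limits without positive jumps. The remainder $O(x^{-\delta})$ in Assumption~\ref{ass:innov} enters only through Lemma~\ref{lem:walk}(iii), so it is not needed for Theorem~\ref{thm:cross}.

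We have treated the case $\ell\equiv1$ of the critical filters $\ell(j)/j$ in \cite{Xu2025,Yu2026}. The functions $w_\pm$ come from the relation $A(N^u)/A(N)\to u$ for the untempered filter. This limit changes with $\ell$, and we expect the logarithmic exponents to change with it. That extension, and the factor $N^{o(1)}$ in Theorem~\ref{thm:cross}, are not determined here.

\end{document}
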